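# An Uncertainty Relation for Finite Width Fluctuations in Rich Mean Field Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wide a mean field network must be, as a function of its feature learning strength $\gamma$, for its predictions to concentrate over initializations. From the time translation symmetry of gradient flow, we bound the variance of every observable from below by its rate of learning. The bound is non-perturbative in both the width $N$ and $\gamma$. For networks with $n$ layers and smoothed ReLU activations, on any dataset with nonzero initial kernel alignment, it forces the peak prediction variance to be at least of order $\min(1,\gamma^{2-4/n}/N)$. Beyond two layers, strong feature learning therefore amplifies initialization noise. For deep linear networks we prove a matching upper bound, so the exponent is sharp. The amplification can survive training. In a linear convolutional network, a final test prediction changes from deterministic to a random sign at $N\asymp\gamma^{2-4/n}$, and we find its non-Gaussian law at the crossover.

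## 1 Introduction

Networks in the mean field or $\mu$P parameterization learn features at infinite width, where dynamical mean field theory (DMFT) describes their kernels and predictions [1, 2]. A parameter $\gamma$ sets the strength of feature learning. Large values of $\gamma$ often perform well [3], so it matters whether finite networks in this regime resemble their limit.

Bordelon and Pehlevan [4] computed the leading covariance $\Sigma/N$ of the DMFT order parameters at width $N$, and called $\Sigma$ the propagator. In most of their examples, increasing $\gamma$ reduces variance, and they concluded that richer networks are better described by mean field theory. One example points the other way: in a depth 4 linear network, the peak prediction variance can increase with $\gamma$ [4, Fig. 5a]. Their equations do not readily show how large or how general this effect is, since they require inverting a Hessian with four time and four sample indices.

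In this paper we ask whether there is a limit to how much feature learning can denoise a network. We show that there is one, and that in deep networks it grows as a power of $\gamma$. The reason is that a Gaussian initialization cannot be reliably distinguished from one that has already been trained for a time much shorter than $1/(\gamma\sqrt N)$. No later event in training can be timed more precisely than this. Our contributions are the following:

1. We prove an uncertainty relation between learning speed and initialization variance, valid at any width and depth and on any dataset.
2. We deduce that nonlinear networks with $n$ layers need width $N\gg\gamma^{2-4/n}$ to concentrate throughout training.
3. We show that this width suffices for deep linear networks, by determining their peak variance up to constants.
4. We exhibit networks whose *final* prediction variance grows with $\gamma$, and derive the limit law at the critical width.

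### 1.1 Related Works

Fluctuation limits at fixed feature learning strength are known for shallow networks [5] and for a multilayer mean field model [6]. For $\mu$P, finite-horizon error bounds have been proved for linear [7] and nonlinear [8] networks. Wang and Yang [9] obtain lower bounds on the required width, and a random delay in training, for two-layer networks with specially tuned initial laws. Our lower bound concerns standard Gaussian initialization and general data. To our knowledge, no earlier work identifies the joint threshold in width and richness.

The abstract inequality we start from is the Cramér–Rao bound with time as the parameter, which is known in statistical physics [10, 11]. Chatterjee [12] develops a related method for lower bounds on fluctuations. Other speed limits for learning bound training time through optimal transport [13] or bound the rate at which information about the data is acquired [14]. Our contribution here is to show that the temporal Fisher information of a deep network is only $\mathcal O(N\gamma^2)$, despite its order $N^2$ parameters, and to use this to control the propagator.

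Plateaus followed by sudden loss drops have been studied at large $\gamma$ or small initialization [3, 15, 16]. We need an estimate of the drop that is uniform in width, and obtain it by adapting margin arguments for homogeneous and nearly homogeneous networks [17, 18]. Our linear analysis uses layer alignment as in [19] and residual-weighted stability estimates as in [9, 20]. Winner-take-all competition between linear pathways is also known [21], as is a tendency of large width to favor higher-rank solutions [22]. Section 6 locates the boundary between sharing and winner-take-all behavior for two pathways.

## 2 Problem Setup

We use the multilayer perceptron (MLP) of [4],
$$
f_\mu=\frac{1}{\gamma N}w^L\cdot\phi(h^L_\mu),\qquad h^{\ell+1}_\mu=\frac1{\sqrt N}W^\ell\phi(h^\ell_\mu),\qquad h^1_\mu=\frac1{\sqrt D}W^0x_\mu .
$$
It has $n=L+1\ge2$ layers, and its parameters $\theta$ are initially standard Gaussian. The dataset consists of $P$ pairs $(x_\mu,y_\mu)\in\mathbb R^D\times\mathbb R$. Training follows $\dot\theta=-N\gamma^2\nabla_\theta\mathcal L$, where $\mathcal L=\frac12|\Delta|^2$ and $\Delta=y-f$. We assume throughout that $\phi\in C^2$, $|\phi(0)|\le1$, $|\phi'|\le2$, and $\phi''$ is bounded.

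Put $\Theta=\theta/\sqrt N=(W_1,\dots,W_n)$ and $F=\gamma f$. With gradients taken in $\Theta$, the dynamics become
$$
\dot\Theta=-\nabla U(\Theta),\qquad \Theta(0)\sim\mathcal N(0,I/N), \tag{1}
$$
with $U=\frac12|\gamma y-F|^2$. The tangent kernel is $K_{\mu\nu}=\nabla F_\mu\cdot\nabla F_\nu$.

We write $\langle\cdot\rangle$ for the average over initializations, $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for operator norms. Positive constants $c,C,\gamma_0,N_0$ may depend on $n$, the data and $\phi$, but never on $N$, $\gamma$ or time. The symbol $\asymp$ denotes equality up to such constants. The results are governed by
$$
\alpha=1-\frac2n,\qquad \lambda=\frac{\gamma^\alpha}{\sqrt N}.
$$

## 3 An Uncertainty Relation for the Propagator

An observable is a measurable function of the weights, such as a prediction, a kernel entry or the indicator of an event. We write $O(t)=O(\Theta(t))$.

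**Proposition 1.** *Consider (1) for any $U\in C^2$ that is bounded below and whose first two derivatives have polynomial growth. Define, at initialization,*
$$
Z=\operatorname{tr}\nabla^2U-N\,\Theta\cdot\nabla U,\qquad \mathcal I=N\langle|\nabla U|^2\rangle+\langle|\nabla^2U|^2\rangle .
$$
*If $\langle O(t)^2\rangle$ is locally bounded, then $\langle O(t)\rangle$ is absolutely continuous and, for almost every $t$,*
$$
\frac{d}{dt}\langle O(t)\rangle=\operatorname{Cov}(O(t),Z),\qquad \Big(\frac{d}{dt}\langle O(t)\rangle\Big)^2\le\mathcal I\,\operatorname{Var}O(t). \tag{2}
$$
*For the network of Section 2 with $\gamma\ge1$, we have $\mathcal I\le CN\gamma^2$.*

We prove this in App. B. The quantity $\mathcal I$ is computed entirely at initialization, yet it constrains all of training. If order parameters $q(t)$ satisfy $N\operatorname{Cov}q\to\Sigma$ and $\frac{d}{dt}\langle q\rangle\to\dot q_\infty$, then (2) gives
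$$
\Sigma(t,t)\succeq \frac{\dot q_\infty(t)\,\dot q_\infty(t)^\top}{C\gamma^2}.
$$

As an example, take a linear network with one training point, $|x|^2=D$ and $y\neq0$. Then $F$ is harmonic and $\Theta\cdot\nabla F=nF$, so $Z=nN\gamma^2\Delta(0)f(0)+K(0)$. Hence $\mathcal I/(N\gamma^2)\to n^2y^2$. Since $\langle\dot f(0)\rangle\to ny$ and $\operatorname{Var}f(0)=1/(N\gamma^2)$, the inequality is asymptotically saturated at $t=0$.

## 4 Feature Learning Amplifies Variance in Deep Networks

Inequality (2) is strongest when learning is abrupt. Abrupt learning occurs for activations that are close to homogeneous.

**Assumption A.** The initial infinite width feature kernel $\Phi^L_{\mu\nu}=\lim_N\frac1N\phi(h^L_\mu)\cdot\phi(h^L_\nu)$ satisfies $y^\top\Phi^Ly\ge k_0>0$, and
$$
\epsilon:=\sup_h|h\phi'(h)-\phi(h)|\le\epsilon_0 .
$$
Here $\epsilon_0>0$, fixed in App. C, depends only on $n$, the data and $k_0$.

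Linear networks satisfy this whenever $\sum_\mu y_\mu x_\mu\ne0$. For nonlinear examples, let $\phi$ be softplus, GELU or SiLU, and put $\phi_\omega(h)=\phi(\omega h)/\omega$. Then $\epsilon=\mathcal O(1/\omega)$ and $\phi_\omega\to\mathrm{ReLU}$ uniformly. So Assumption A holds for every sufficiently large fixed $\omega$, provided $y$ is not in the null space of the ReLU kernel.

We measure progress by the nondecreasing quantity $\mathcal E(t)=\frac12|y|^2-\mathcal L(t)$.

**Proposition 2.** *Under Assumption A there is $\delta>0$ such that the following holds for all $\gamma\ge\gamma_0$ and $N\ge N_0$. For every $t\geq0$ and $0<a<a'\le\delta$,*
$$
\mathbb P\big(a\le\mathcal E(t)<a'\big)\le \frac{C(a'-a)}{a^2\lambda}+Ce^{-cN}. \tag{3}
$$
*There is a time $t_*$ with $\mathbb P(\mathcal E(t_*)\ge\delta/2)=\frac12$, and at this time*
$$
\sum_\mu\operatorname{Var}f_\mu(t_*)\ \ge\ c\,\min\Big(1,\frac{\gamma^{2-4/n}}N\Big). \tag{4}
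$$

The proof (App. C, D) compares two timescales. Each network crosses a fixed range of loss values in time $\mathcal O(\gamma^{-1-\alpha})$. By Proposition 1, the moment of crossing is spread over a window of length at least $c/(\gamma\sqrt N)$. The ratio of the second scale to the first is $\lambda$.

Taking $N\to\infty$ first, the peak of $N\sum_\mu\operatorname{Var}f_\mu$ is at least $c\gamma^{2-4/n}$. This diverges with $\gamma$ whenever $n\ge3$. If instead $N$ and $\lambda$ both diverge, (3) shows that the ensemble splits in two. At time $t_*$, half of the networks have made no progress, while the other half have reduced their loss by at least $\delta$. No deterministic trajectory can describe both halves.

**Remark 1.** Subtracting the initial output does not remove the effect. For $P=1$ and $n\ge3$, the bound (4) also holds at some time when the centered function $f(\theta)-f(\theta_0)$ is trained (App. D.2).

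## 5 Deep Linear Networks

For linear activations the lower bound has the correct order.

**Proposition 3.** *Let $\phi(h)=h$ and $\sum_\mu y_\mu x_\mu\neq0$. For all $\gamma\ge\gamma_0$ and $N\ge N_0$,*
$$
\sup_{t\ge0}\sum_\mu\operatorname{Var}f_\mu(t)\ \asymp\ \min\Big(1,\frac{\gamma^{2-4/n}}N\Big).
$$

The proof is in App. E and does not require whitened data. In two layers the peak variance is of order $1/N$ uniformly in $\gamma$. The critical width is $\gamma^{2/3}$ at depth 3 and $\gamma$ at depth 4, and its exponent approaches 2 at large depth.

In a linear MLP this amplification is transient. Conditionally on an event of probability at least $1-Ce^{-cN}$, the final prediction at a test point outside the span of the data has variance of order $\gamma^{-2/n}/N$ (App. E.3). Thus the late-time denoising found in [4] coexists with a growing peak.

## 6 Variance can Persist to the End of Training

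Timing noise becomes permanent when two parts of a network compete to fit the same signal. Let $f=f^++f^-$ be the sum of two independently initialized copies of the MLP. They receive inputs $x^\pm$ with $|x^\pm|^2=D$ and are trained jointly, at the learning rate of Section 2, on this one example with label $y=1$. Define
$$
p=\lim_{t\to\infty}f^+(t),\qquad f_\star=\lim_{t\to\infty}\big(f^+(t)-f^-(t)\big).
$$

For linear activations this is a convolutional network (CNN) written in the Fourier basis [23]. Take two pixels $j\in\mathbb Z_2$, layers $h_j^{\ell+1}=(2N)^{-1/2}\sum_kW^\ell_kh^\ell_{j+k}$ with $D$ replacing $N$ in the first layer, and readout $(\gamma N)^{-1}\sum_jw_j\cdot h^L_j$. The orthogonal change of variables $(W^\ell_0\pm W^\ell_1)/\sqrt2$, applied also to the readout and activations, separates the two branches. If the training image is $(\sqrt2x,0)$, then $f_\star$ is the final prediction on its translate $(0,\sqrt2x)$.

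**Proposition 4.** *Let $n\ge3$, $\gamma\ge\gamma_0$ and $N\ge N_0$, and suppose each branch satisfies Assumption A.*

1. *We have $\langle f_\star\rangle=0$ and $\operatorname{Var}f_\star\ge c\min(1,\lambda^2)$. If $N,\lambda\to\infty$, then $f_\star$ converges in law to a uniform random sign.*
2. *For linear activations, $\operatorname{Var}f_\star\asymp\min(1,\lambda^2)$.*
3. *For linear activations, there are numbers $\sigma_N\in[c,C]$, independent of $\gamma$, with the following property. If $N\to\infty$ with $\lambda$ in a compact subset of $(0,\infty)$, then $\mathbb P(0<p<1,\ f_\star=2p-1)\to1$ and*
$$
\frac{(1-p)^{-\alpha}-p^{-\alpha}}{\sigma_N\lambda}\ \Longrightarrow\ \mathcal N(0,1). \tag{5}
$$

We prove this in App. F. The limits of large width and large richness therefore do not commute, even for the learned function. The infinitely wide CNN predicts $0$ on the translated image, while a sufficiently rich finite CNN predicts approximately $\pm1$. Equation (5) describes the crossover up to a single scale factor.

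| Linear network | Prediction | Variance for $\lambda\le1$ |
|---|---|---|
| MLP | Training points, worst time | $\gamma^{2-4/n}/N$ |
| MLP | Test point, final (conditional) | $\gamma^{-2/n}/N$ |
| Two-pixel CNN, $n\ge3$ | Translated image, final | $\gamma^{2-4/n}/N$ |

*Table 1: Orders of the initialization variance at large $\gamma$.*

## 7 Discussion

We have shown that a finite network cannot learn both abruptly and at a reproducible time. Depth and strong feature learning make learning abrupt, so they raise the width needed for mean field behavior to at least $\gamma^{2-4/n}$.

The results have several limitations. They concern gradient flow, and we have not tracked how the constants depend on depth or sample size. Proposition 1 requires a smooth activation and so excludes exact ReLU. Proposition 2 requires approximate homogeneity and is not claimed for saturating activations. Our upper bounds cover only linear networks, and nonlinear networks may have further instabilities. The example in Section 6 relies on a tie between branches, and we have not shown that $\sigma_N$ converges. It would be interesting to know whether large learning rates, which limit how abrupt a loss drop can be, also reduce the required width.

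# Appendix

## A Preliminary Estimates

### A.1 Derivatives of the Network

We suppress the sample index. Put $u^0=x/\sqrt D$, $u^\ell=\phi(h^\ell)/\sqrt N$ and $z^\ell=W_\ell u^{\ell-1}$. Then $z^\ell=h^\ell/\sqrt N$ for $\ell<n$, and $z^n=F$. Define
$$
b^\ell=\frac{\partial F}{\partial u^\ell},\qquad g^\ell=\frac{\partial F}{\partial z^\ell},\qquad Y^\ell=\frac{\partial z^\ell}{\partial\Theta},\qquad m=\max(1,\|W_1\|,\dots,\|W_n\|).
$$
Since $|u^\ell|\le1+2|z^\ell|$ and $|\phi'|\le2$, induction over layers gives
$$
|u^\ell|\le Cm^\ell,\quad \|Y^\ell\|\le Cm^{\ell-1},\quad |b^\ell|,|g^\ell|\le Cm^{n-\ell},\quad |F|\le Cm^n,\quad|\nabla F|\le Cm^{n-1}. \tag{6}
$$

We have $W_\ell\cdot\nabla_{W_\ell}F=g^\ell\cdot z^\ell$, which equals $F$ when $\ell=n$. Consecutive terms satisfy
$$
|g^\ell\cdot z^\ell-g^{\ell+1}\cdot z^{\ell+1}|=|b^\ell\cdot(\phi'(h^\ell)\odot z^\ell-u^\ell)|\le\epsilon|b^\ell|.
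$$
Summing gives an approximate Euler identity,
$$
|\Theta\cdot\nabla F-nF|\le C\epsilon m^{n-1}. \tag{7}
$$
The constants in (6) and (7) do not depend on $\phi$.

In a direction $V=(V_1,\dots,V_n)$, the chain rule gives
$$
\nabla^2F[V,V]=\sum_{\ell<n}\Big[\sqrt N\sum_i b_i^\ell\phi''(h_i^\ell)(Y^\ell V)_i^2+2(V_{\ell+1}^\top g^{\ell+1})\cdot\big(\phi'(h^\ell)\odot Y^\ell V\big)\Big].
$$
The first quadratic form in the bracket has Frobenius norm at most $\sqrt N\sup|\phi''|\,|b^\ell|\,\|Y^\ell\|^2$. The second has rank at most $2N$ and operator norm at most $Cm^{n-2}$. Therefore
$$
|\nabla^2F|\le C\sqrt N\,m^{2n}. \tag{8}
$$

### A.2 Typical Initializations

For a small $\eta\in(0,1)$ fixed in App. C, define the open set
$$
\mathcal G=\Big\{\max_\ell\|W_\ell\|<4,\quad \Big|\sum_\mu y_\mu u_\mu^L\Big|>\tfrac12\sqrt{k_0},\quad |F|<\eta\Big\}.
$$
Define $\mathcal G'$ in the same way with thresholds $3$, $\frac34\sqrt{k_0}$ and $\eta/2$.

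The initialization lies in $\mathcal G'$ with probability at least $1-Ce^{-cN}$. The first condition follows from the standard tail bound for Gaussian operator norms, which also bounds every moment of $m$ uniformly in $N$. For the second, each feature kernel is, conditionally on the preceding layer, an average of $N$ independent subexponential terms. Bernstein's inequality and continuity of the kernel recursion then apply layer by layer. For the third, $F_\mu$ is conditionally centered Gaussian with variance $|u_\mu^L|^2/N$.

By (6), there is a constant $r_0>0$ such that the closed $r_0$-neighborhood of $\mathcal G'$ lies in $\mathcal G$. Put $\zeta=(1-\operatorname{dist}(\cdot,\mathcal G')/r_0)_+$. If $|H|\le\Lambda$ and $|\nabla H|\le\Lambda$ on $\mathcal G$, then $\zeta H$, extended by zero, is $C\Lambda$-Lipschitz. The Gaussian Poincaré inequality gives
$$
\operatorname{Var}(\zeta H)\le C\Lambda^2/N. \tag{9}
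$$

## B Proof of the Uncertainty Relation

Put $v=-\nabla U$. The flow exists for all positive times because $\int_0^t|\dot\Theta|^2\le U(\Theta(0))-\inf U$.

First let $O$ be bounded and $C^1$, and let $O_t(\Theta)$ be its value at time $t$ as a function of the initial point. The semigroup property gives $\partial_tO_t=v\cdot\nabla O_t$. For smooth compactly supported $\chi$, Gaussian integration by parts yields
$$
\langle\chi O_{t_2}\rangle-\langle\chi O_{t_1}\rangle=\int_{t_1}^{t_2}\big\langle O_t\,(\chi Z-v\cdot\nabla\chi)\big\rangle\,dt .
$$
Both $v$ and $Z$ are integrable. Letting $\chi\uparrow1$ with $\nabla\chi\to0$ uniformly, we obtain
$$
\langle O_{t_2}\rangle-\langle O_{t_1}\rangle=\int_{t_1}^{t_2}\langle O_tZ\rangle\,dt .
$$
Each side integrates $O$ against a finite signed measure, so the identity extends to bounded measurable $O$. Truncation extends it to the stated class. Taking $O=1$ shows that $\langle Z\rangle=0$.

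The isometry for the Gaussian divergence [24, Ch. 2] states that
$$
\big\langle(N\Theta\cdot v-\operatorname{div}v)^2\big\rangle=N\langle|v|^2\rangle+\big\langle\operatorname{tr}[(\nabla v)^2]\big\rangle
$$
whenever $v$ and $\nabla v$ are square integrable. Hence $\langle Z^2\rangle=\mathcal I$, and Cauchy–Schwarz proves (2).

For the network,
$$
\nabla U=-\sum_\mu(\gamma y_\mu-F_\mu)\nabla F_\mu,\qquad \nabla^2U=\sum_\mu\big[\nabla F_\mu\nabla F_\mu^\top-(\gamma y_\mu-F_\mu)\nabla^2F_\mu\big].
$$
Equations (6) and (8), with the moment bounds on $m$, give $\mathcal I\le CN\gamma^2$. ∎

Applied to an indicator, (2) shows that for every Borel set $A$,
$$
|\mathbb P(\Theta(t_2)\in A)-\mathbb P(\Theta(t_1)\in A)|\le\tfrac12\sqrt{\mathcal I}\,|t_2-t_1|. \tag{10}
$$

## C Escape from the Plateau, Uniformly in Width

Use the time $s=\gamma t$, and denote derivatives in $s$ by primes. The dynamics are
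$$
\Theta'=\nabla E,\qquad E=\gamma\mathcal E=y\cdot F-\frac{|F|^2}{2\gamma}.
$$
We also allow $\gamma=\infty$, meaning $E=y\cdot F$ and $\Delta=y$. Define
$$
R(s)=R_0+\int_0^s|\Theta'|,\qquad R_0=4\sqrt{nP}.
$$
Starting from $\mathcal G$, we have $m\le R$. We also have $|\Delta|\le|y|+1$, since the loss decreases.

**Lemma 1.** *There are positive $\epsilon_0,\eta,\delta,\gamma_0$, depending only on $n$, the data and $k_0$, with the following property. If $\epsilon\le\epsilon_0$, $\gamma\in[\gamma_0,\infty]$ and $\Theta(0)\in\mathcal G$, then as long as $E\le\delta\gamma$,*
$$
R^n\asymp1+E_+,\qquad |\nabla E|\asymp R^{n-1}. \tag{11}
$$
*Moreover, $E$ reaches every finite level in $[E(0),\delta\gamma]$.*

*Proof.* The bounds $E\le CR^n$ and $|\nabla E|\le CR^{n-1}$ follow from (6). We prove the reverse bounds in two stages.

*Initial progress.* The readout gradient is $\sum_\mu(y_\mu-F_\mu/\gamma)u_\mu^L$. While $R\le R_0+1$, (6) gives
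$$
|\nabla E|\ge\tfrac12\sqrt{k_0}-C(R-R_0)-C/\gamma .
$$
Fix $R_1>R_0$ close enough to $R_0$, and $\gamma_0$ large enough, that this is at least $\frac14\sqrt{k_0}$ for $R\le R_1$. Then (11) holds on this stage, and $R$ reaches $R_1$.

A nonstationary trajectory never reaches a critical point in finite time. We may therefore use $R$ as the time variable, with $dE/dR=|\nabla E|$. Since $|E(0)|\le C\eta$, a small choice of $\eta$ ensures that $E\ge2\nu R_1^n$ at $R=R_1$, for a constant $\nu>0$.

*Growth.* Each layer's gradient has rank at most $P$, so its nuclear norm is at most $\sqrt P$ times its Frobenius norm. Thus
$$
|\Theta(0)\cdot\nabla E|\le4\sqrt P\sum_\ell|\nabla_{W_\ell}E|\le R_0|\nabla E|.
$$
It follows that $\Theta\cdot\nabla E\le R|\nabla E|$. This replaces $|\Theta|$, which can be of order $\sqrt N$, by the width-independent quantity $R$.

Using (7) and $\Delta\cdot F=E-|F|^2/(2\gamma)$, we find a constant $C_1$ with
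$$
R\frac{dE}{dR}\ge nE-C_1\epsilon R^{n-1}-C_1R^{2n}/\gamma. \tag{12}
$$
Equivalently, $\frac{d}{dR}(E/R^n)\ge-C_1\epsilon R^{-2}-C_1R^{n-1}/\gamma$. Integrating from $R_1\ge1$ gives
$$
E/R^n\ge2\nu-C_1\epsilon-C_1R^n/\gamma.
$$

Set $\epsilon_0=\nu/(2C_1)$, and enlarge $\gamma_0$ so that $R_1^n<\epsilon_0\gamma_0$. For $R_1^n\le R^n\le\epsilon_0\gamma$ we obtain $E\ge\nu R^n$, and then (12) gives $|\nabla E|\ge\nu R^{n-1}$. With $\delta=\min(1,\nu\epsilon_0/2)$, the value $R^n=\epsilon_0\gamma$ cannot be reached while $E\le\delta\gamma$. This proves (11).

Finally, $E'=|\nabla E|^2\ge c$ in this range, and the path length stays bounded while $E$ does. So each stated level is reached. ∎

## D Lower Bound on the Variance

### D.1 Proof of Proposition 2

On $\mathcal G$, Lemma 1 gives $\dot{\mathcal E}=|\nabla E|^2\ge c(a\gamma)^{1+\alpha}$ whenever $a\le\mathcal E\le\delta$. Hence $\mathcal E(t)\ge a$ implies $\mathcal E(t+w)\ge a'$, where $w=C(a'-a)(a\gamma)^{-1-\alpha}$. Monotonicity of $\mathcal E$ and (10) give
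$$
\begin{aligned}
\mathbb P(a\le\mathcal E(t)<a')&\le\mathbb P(\mathcal E(t+w)\ge a')-\mathbb P(\mathcal E(t)\ge a')+\mathbb P(\mathcal G^c)\\
&\le C\gamma\sqrt N\,w+Ce^{-cN}.
\end{aligned}
$$
Since $a^{-1-\alpha}\le a^{-2}$, this proves (3).

The function $t\mapsto\mathbb P(\mathcal E(t)\ge\delta/2)$ is continuous by (10). For large $\gamma_0$ it starts at most at $\mathbb P(\mathcal G^c)$, and its limit is at least $\mathbb P(\mathcal G)$. Thus $t_*$ exists.

Take $d=c\min(1,\lambda)\le\delta/4$, with $c$ small enough that (3) assigns probability at most $\frac14$ to $[\delta/2-d,\delta/2+d)$. Each of the events $\mathcal E(t_*)<\delta/2-d$ and $\mathcal E(t_*)\ge\delta/2+d$ then has probability at least $\frac14$.

Recall that $|y-f|=\sqrt{|y|^2-2\mathcal E}$. Two independent copies $f,\bar f$ of $f(t_*)$ therefore satisfy $|f-\bar f|\ge2d/|y|$ with probability at least $\frac18$. The identity $\sum_\mu\operatorname{Var}f_\mu=\frac12\langle|f-\bar f|^2\rangle$ proves (4). ∎

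### D.2 Centered Networks

Let $P=1$ and $n\ge3$. By symmetry we may take $y>0$. Write $F_0=F(\Theta(0))$ and $\tilde f=(F-F_0)/\gamma$.

On $\mathcal G$, the original and centered networks follow the same orbit of $\nabla F$. Along it, $K\ge c(1+F_+)^{1+\alpha}$ by Lemma 1 with $\gamma=\infty$. Their outputs reach $a\in[y/4,3y/4]$ at the times
$$
t_a=\int_{F_0}^{a\gamma}\frac{dF}{K(\gamma y-F)},\qquad \tilde t_a=\int_{F_0}^{F_0+a\gamma}\frac{dF}{K(\gamma y+F_0-F)}.
$$
Since $\int dF/K\le C$, we have $|t_a-\tilde t_a|\le C|F_0|/\gamma^2$. We also have $\tilde t_{a'}-\tilde t_a\le C(a'-a)\gamma^{-1-\alpha}$ for $a<a'$ in this range.

By Chebyshev's inequality, $|F_0|\le\sqrt{\gamma/N}$ outside an event of probability $C/\gamma$. By (10), $t_a$ has density at most $C\gamma\sqrt N$ on $(0,\infty)$. Consequently,
$$
\mathbb P(a\le\tilde f(t)\le a')\le C(a'-a)/\lambda+C\gamma^{-1/2}+Ce^{-cN}.
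$$
Take $t$ to be a median of $\tilde t_{y/2}$. For large $\gamma_0$ and $N_0$, the output lies at least $c\min(1,\lambda)$ above $y/2$ with probability at least $\frac14$, and likewise below. This proves Remark 1. ∎

## E Deep Linear Networks

### E.1 Layer Alignment

Restricting $W_1$ to the span of the data, we may assume that $S=\sum_\mu u^0_\mu u_\mu^{0\top}$ is positive definite. Put
$$
\beta=(W_n\cdots W_1)^\top,\qquad \xi=\sum_\mu y_\mu u_\mu^0,\qquad r=\xi-S\beta/\gamma,\qquad M^2=|W_n|^2+16n.
$$
Then $E=\xi\cdot\beta-\beta^\top S\beta/(2\gamma)$ and $MM'=r\cdot\beta$.

The matrices $W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top$ are conserved, as direct differentiation shows. On $\mathcal G$ their operator norms are at most $16$. This gives
$$
\|W_\ell\|\le M,\qquad |W_n\cdots W_\ell|\ge(M^2-32n)_+^{(n-\ell+1)/2}. \tag{13}
$$
The first bound follows from $\|W_\ell\|^2\le\|W_{\ell+1}\|^2+16$. For the second, suppose $M^2>32n$. Set $e_n=1$, $\rho_\ell=|W_\ell^\top e_\ell|$ and $e_{\ell-1}=W_\ell^\top e_\ell/\rho_\ell$. Then
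$$
\rho_\ell^2\ge|W_{\ell+1}e_\ell|^2-16\ge\rho_{\ell+1}^2-16,
$$
and $|W_n\cdots W_\ell|=\rho_n\cdots\rho_\ell$.

### E.2 Sensitivity to the Initialization

**Lemma 2.** *Let $J=\partial\Theta(s)/\partial\Theta(0)$, with $\Theta(0)\in\mathcal G$ and $\gamma\in[\gamma_0,\infty]$. While $E\le\delta\gamma$, we have $\|J\|\le CR^{n-1}$. For finite $\gamma$, we have $M\le C\gamma^{1/n}$ and $\|J\|\le C\gamma^{1-1/n}$ at all times.*

*Proof.* The Gauss–Newton part of $\nabla^2E$ is negative semidefinite, so
$$
\nabla^2E[V,V]\le|r|M^{n-2}\sum_{i\ne j}|V_i||V_j|\le(n-1)|r|M^{n-2}|V|^2 .
$$
Since $J'=\nabla^2E\,J$,
$$
\log\|J(s)\|\le(n-1)\int_0^s|r|M^{n-2}. \tag{14}
$$
To get the sharp exponent, we must bound this integral by $\log M+C$, with coefficient exactly one on the logarithm.

*Before $E$ reaches $\delta\gamma$.* We have $M\le CR$ and $E\le|\xi|M^n$. Lemma 1 therefore gives $M\asymp R$, $R'\ge cR^{n-1}$ and $R^n\le C\gamma$. Also $|r-\xi|\le CR^n/\gamma$.

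Let $\Pi$ project orthogonally to $\xi$. Since $(W_1\Pi)'=(W_n\cdots W_2)^\top(\Pi r)^\top$, its norm is at most $CR'R^n/\gamma$. Integrating gives $\|W_1\Pi\|\le4+CR^{n+1}/\gamma$, so
$$
|\Pi\beta|\le C(R^{n-1}+R^{2n}/\gamma).
$$
By (13), $|\beta|\ge M^n-CM^{n-2}$. Moreover, $\xi\cdot\beta\ge E(0)\ge-C$. Combining these facts with $|\beta|\le|\xi\cdot\beta|/|\xi|+|\Pi\beta|$ gives
$$
|\xi|M^n-\xi\cdot\beta\le C(R^{n-1}+R^{2n}/\gamma).
$$
Replacing $\xi$ by $r$ costs at most $CR^{2n}/\gamma$. Hence
$$
|r|M^{n-2}-\frac{M'}M=\frac{|r|M^n-r\cdot\beta}{M^2}\le C\Big(\frac1{R^2}+\frac{R^{n-1}}\gamma\Big)R'.
$$
The right side has bounded integral. By (14), $\|J\|\le CM^{n-1}\le CR^{n-1}$.

*After the time $s_1$ at which $E=\delta\gamma$.* Monotonicity of $E$ gives $|\beta|\ge c\gamma$. Boundedness of $\Delta$ and $S\succ0$ give $|\beta|\le C\gamma$. For large $\gamma_0$, (13) then implies
$$
M\asymp\gamma^{1/n},\qquad |W_n\cdots W_2|\asymp\gamma^{1-1/n}. \tag{15}
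$$
The quantity $Q=r^\top S^{-1}r=\xi^\top S^{-1}\xi-2E/\gamma$ satisfies
$$
Q'=-\frac2\gamma|\nabla E|^2\le-\frac2\gamma|W_n\cdots W_2|^2|r|^2\le-c\gamma^\alpha Q.
$$
Thus $|r|\le Ce^{-c\gamma^\alpha(s-s_1)}$. Since $M^{n-2}\le C\gamma^\alpha$, all later times contribute at most a constant to (14). ∎

### E.3 Proof of Proposition 3

On $\mathcal G$, we have $|f_\mu(t)|\le C$. Lemma 2 gives
$$
|\nabla_{\Theta(0)}f_\mu(t)|\le C\gamma^{-1}M^{n-1}\|J\|\le C\gamma^\alpha .
$$
By (9), $\operatorname{Var}(\zeta f_\mu(t))\le C\lambda^2$.

For every initialization, $|f(t)|\le2|y|+|f(0)|$, and the right side has a bounded fourth moment. Hence $\operatorname{Var}f_\mu(t)\le C$ and $\langle(1-\zeta)^2f_\mu(t)^2\rangle\le Ce^{-cN}\le C\lambda^2$. This proves the upper bound. The lower bound is Proposition 2. ∎

For the statement about test points, condition on the restricted initialization lying in $\mathcal G$. Since $r\to0$, the final predictor on the span of the data is deterministic. For an orthogonal component $x_\perp\neq0$, the vector $W_1x_\perp$ is untrained, Gaussian and independent of the restricted dynamics. It contributes a centered term with conditional variance $|x_\perp|^2|W_n\cdots W_2|^2/(DN\gamma^2)$. By (15), this is of order $\gamma^{-2/n}/N$.

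## F Two Competing Branches

### F.1 Hitting Times

For one branch, let $\tau_B$ be the first time at which the ascent flow $\Theta'=\nabla F$ has $F\ge B$, where $B\ge1$. Lemma 1 with $\gamma=\infty$ and $\alpha>0$ shows that on $\mathcal G$,
$$
0<\tau_B\le C,\qquad \partial_B\tau_B=1/K\asymp B^{-1-\alpha}. \tag{16}
$$

Choose a nondecreasing $C^2$ function $\psi$, bounded above, with $\psi(z)=z$ for $z\le B$ and $|\psi'|,|\psi''|\le1$. The flow of $U=-\psi(F)$ has the same hitting time $\tau_B$. By (6) and (8), it has $\mathcal I\le CN$, uniformly in $B$. Applying (10) to $\{F\ge B\}$ shows that
$$
\tau_B\text{ has density at most }C\sqrt N\text{ on }(0,\infty). \tag{17}
$$

For linear activations, differentiating $F(\Theta(\tau_B))=B$ with respect to the initial point gives $\nabla\tau_B=-J^\top\nabla F/K$. Lemmas 1 and 2 then give $|\nabla\tau_B|\le\|J\|/|\nabla F|\le C$ on $\mathcal G$. Thus (9) bounds $\operatorname{Var}(\zeta\tau_B)$ from above. It is bounded from below by (17), since $\zeta=1$ on $\mathcal G'$. Uniformly in $B$,
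$$
\operatorname{Var}(\zeta\tau_B)\asymp1/N. \tag{18}
$$

### F.2 Proof of Proposition 4, Parts 1 and 2

The residual satisfies $\dot\Delta=-(K^++K^-)\Delta$ and never changes sign. Both branch outputs are therefore monotone, and each changes by at most $|\Delta(0)|$. So $p$ and $f_\star$ exist and have bounded fourth moments. Exchanging the branches shows that $\langle f_\star\rangle=0$.

Suppose both branches start in $\mathcal G$. In the clock $s=\gamma\int\Delta\,dt$, each follows its own ascent flow. Since $K^\pm\ge c$, the residual tends to zero, and the clock stops at the value $s_*$ where $F^++F^-=\gamma$. Thus $f_\star=2p-1$ and $-\eta/\gamma\le p\le1+\eta/\gamma$. By monotonicity, for $a\in[1/\gamma,1-1/\gamma]$,
$$
p\le a\quad\Longleftrightarrow\quad\tau^-_{(1-a)\gamma}\le\tau^+_{a\gamma}. \tag{19}
$$

Let $1/\gamma\le a_0\le a<a'\le1-a_0$. By (16) and (19), the event $a<p\le a'$ implies
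$$
0<\tau^-_{(1-a)\gamma}-\tau^+_{a\gamma}\le C(a'-a)a_0^{-2}\gamma^{-\alpha}.
$$
The two hitting times are independent, so (17) gives
$$
\mathbb P(a<p\le a')\le\frac{C(a'-a)}{a_0^2\lambda}+Ce^{-cN}.
$$
An interval of length $c\min(1,\lambda)$ centered at $\frac12$ therefore has probability at most $\frac12$. This proves the variance lower bound. If $N,\lambda\to\infty$, every compact subinterval of $(0,1)$ has vanishing probability. Symmetry completes part 1.

For part 2, suppose without loss of generality that $p\ge\frac12$. Then $\tau^+_{\gamma/2}\le\tau^+_{p\gamma}=s_*\le\tau^-_{\gamma/2}$. By (16),
$$
|f_\star|\le C\gamma^\alpha|\tau^+_{\gamma/2}-\tau^-_{\gamma/2}|.
$$
Equation (18) bounds the contribution of $\mathcal G'\times\mathcal G'$ to $\langle f_\star^2\rangle$ by $C\lambda^2$. Its complement contributes at most $Ce^{-cN}$. Together with $\langle f_\star^2\rangle\le C$, this proves part 2. ∎

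### F.3 The Crossover Law

Restrict each linear branch to the span of its input, so that $u^0=1$ and $\beta=F$. On $\mathcal G$, let $T=\lim_{B\to\infty}\tau_B$ be the blow-up time of the ascent flow. We show that $T$ is asymptotically Gaussian and then apply (19).

*The approach to blow-up.* On $\{F>0\}$, define $\Xi=K/F^{1+\alpha}$. We have $K=\sum_\ell|g^\ell|^2|u^{\ell-1}|^2$, with $|g^\ell||u^\ell|\ge F$ for $1\le\ell<n$ and $g^n=u^0=1$. The arithmetic–geometric mean inequality gives $\Xi\ge n$ everywhere on this set.

At $\Theta(\tau_B)$, (13) gives $M^2\le B^{2/n}+32n$ and $K\le nM^{2n-2}$. Hence $\Xi-n\le CB^{-2/n}$ there, and
$$
T-\tau_B=\int_B^\infty\frac{dB'}{\Xi(\Theta(\tau_{B'}))\,B'^{1+\alpha}}=\frac{B^{-\alpha}}{n-2}\big(1+\mathcal O(B^{-2/n})\big). \tag{20}
$$

We also need the gradient of this tail. For large $B$, we have $F\asymp B\asymp M^n$ throughout the unit ball about $\Theta(\tau_B)$. On this ball, the $j$th derivatives of $F$ and $K$ have operator norms at most $CM^{n-j}$ and $CM^{2n-2-j}$, respectively, for $j\le2$. Therefore $\|\nabla^2\Xi\|\le CB^{-2/n}$.

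Take a unit step from $\Theta(\tau_B)$ in the direction of $-\nabla\Xi$. Taylor's theorem and the bound $\Xi\ge n$ give
$$
|\nabla\Xi|\le(\Xi-n)+CB^{-2/n}\le CB^{-2/n}.
$$
The Jacobian of $\Theta(0)\mapsto\Theta(\tau_B)$ is $(I-\nabla F\nabla F^\top/K)J$, which has norm at most $CB^{1-1/n}$. The integrand in (20) thus has gradient at most $CB'^{-1-1/n}$. Integrating, and using $\alpha\ge1/n$, we see that $T-\tau_B$ and its gradient are both bounded by $CB^{-1/n}$. By (9),
$$
N\operatorname{Var}\big(\zeta(T-\tau_B)\big)\le CB^{-2/n}. \tag{21}
$$

*Gaussian fluctuations at a fixed level.* We use the following form of Stein's method ([24, Thm. 5.1.3] with Mehler's formula; see also [25]). Let $X,\bar X$ be independent standard Gaussian vectors, and let $H$ be Lipschitz with $\operatorname{Var}H(X)=\sigma^2>0$. Then the Wasserstein-1 distance from $H(X)-\langle H\rangle$ to $\mathcal N(0,\sigma^2)$ is at most $\sigma^{-1}\sqrt{\operatorname{Var}\Gamma}$, where
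$$
\Gamma=\int_0^1\nabla H(X)\cdot\nabla H\big(\varrho X+\sqrt{1-\varrho^2}\,\bar X\big)\,d\varrho .
$$

Apply this to $H(X)=\sqrt N(\zeta\tau_B)(X/\sqrt N)$ at fixed $B$. Its variance is of order one by (18).

On $\mathcal G$, up to the time $\tau_B\le C$, the first three derivatives of $F$ have multilinear operator norms at most $C_B$, independently of $N$. Grönwall's inequality bounds the first two derivatives of the flow by $C_B$. Differentiating $F(\Theta(\tau_B))=B$ twice and using $K\ge c$ gives $\|\nabla^2\tau_B\|\le C_B$. So $\zeta\nabla\tau_B$ is bounded and $C_B$-Lipschitz.

The gradient $\nabla H(X)$ is bounded, and it equals $(\zeta\nabla\tau_B)(X/\sqrt N)$ outside an event of probability $Ce^{-cN}$. The same holds at the second argument in $\Gamma$, which is also standard Gaussian. The Poincaré inequality in $(X,\bar X)$ therefore gives $\operatorname{Var}\Gamma\le C_B/N$.

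*Conclusion.* Put $v_N=N\operatorname{Var}(\zeta T)$. By (18) and (21), $v_N\asymp1$. The Wasserstein distance from $\sqrt N(\zeta T-\langle\zeta T\rangle)$ to $\mathcal N(0,v_N)$ is at most $C_B/\sqrt N+CB^{-1/n}$. It tends to zero on taking $N\to\infty$ and then $B\to\infty$.

Fix $a\in(0,1)$, and note that $\gamma\to\infty$ in the regime of part 3. On $\mathcal G'\times\mathcal G'$, (19) and (20) show that $p\le a$ exactly when
$$
(n-2)\gamma^\alpha(T^--T^+)\le(1-a)^{-\alpha}-a^{-\alpha}+o(1),
$$
with an error that is uniform over this event. Set $\sigma_N=(n-2)\sqrt{2v_N}$. By independence, the left side divided by $\sigma_N\lambda$ converges to a standard Gaussian. The map $a\mapsto(1-a)^{-\alpha}-a^{-\alpha}$ is an increasing bijection from $(0,1)$ to $\mathbb R$, and $\sigma_N\lambda$ stays bounded above and below. Hence $\mathbb P(0<p<1)\to1$, and (5) follows. ∎
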